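\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rb}{bounds($\mathcal R$)}
\newcommand{\zb}{bounds($\mathcal Z$)}
\newcommand{\db}{bounds($\mathcal D$)}
\newcommand{\nz}{\operatorname{nz}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Equivalence of Bounds Consistencies:\\ Sign Patterns and Excluded Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choi, Harvey, Lee and Stuckey separated three notions of bounds consistency and gave sufficient conditions for them to agree on a single constraint. We give necessary and sufficient conditions for two classes of linear systems. For an integer matrix $A$, the three notions agree on $Ax\le b$ for every rational $b$ exactly when the signs of $A$ pass a reachability test. For a system of equations that has an integer solution, and whose matrix is totally unimodular up to scaling columns by positive integers, \rb{} and \zb{} consistency agree exactly when three kinds of minor are absent. We also determine all single linear equations on which these two notions agree. In contrast, it is coNP-hard to decide whether they agree on $Ax\le b$ for every \emph{integer} $b$.
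\end{abstract}

\section{Introduction}

A bounds propagator looks for solutions that support the least and greatest value of each variable. Choi, Harvey, Lee \& Stuckey~\cite{chls} observed that such a solution may be taken from the domains, from the integers between the bounds, or from the reals between the bounds. The resulting notions are \db{}, \zb{} and \rb{} consistency. The choice matters: on a linear equation the last can be checked in linear time, while checking either of the others is NP-complete.

It is therefore useful to know when the cheap notion gives the stronger guarantees. Choi \emph{et al.}\ prove that all three agree on monotonic constraints, on linear disequalities and on monotone bijections between two variables. They also prove that \rb{} and \zb{} consistency agree on a linear equation in which all coefficients but one are $\pm1$. These conditions are only sufficient, and each concerns one constraint. For systems of equations, the theorem of Hoffman \& Kruskal~\cite{hk} gives another sufficient condition, total unimodularity, which allows no non-unit coefficient at all.

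In this paper we give exact conditions for systems. Theorem~\ref{thm:sign} determines all integer matrices $A$ such that the three notions agree on $Ax\le b$ for every rational $b$, and those for which they also agree with domain consistency. Both conditions can be tested in polynomial time.

Our main result, Theorem~\ref{thm:main}, treats the case where agreement depends on divisibility. It characterizes the equivalence of \rb{} and \zb{} consistency for systems of equations that have an integer solution and whose matrix is a totally unimodular matrix with its columns multiplied by arbitrary positive integers. Every single equation has a matrix of this form. The theorem contains both the totally unimodular case and the result of Choi \emph{et al.}, supplies a converse to the latter, and gives equivalence for some connected systems with arbitrarily many non-unit coefficients.

Finally, Theorem~\ref{thm:hard} shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test decides whether these two notions agree on $Ax\le b$ for every integer $b$.

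\section{Background}

We identify a constraint on $x_1,\dots,x_n$ with its set of real solutions. A system is read as one constraint, the conjunction of its members. A \emph{domain} $D$ gives each $x_j$ a nonempty finite set $D(x_j)$ of integers, whose least and greatest elements $l_j,u_j$ are the \emph{bounds} of $x_j$. The \emph{box} of $D$ is the product of the real intervals $[l_j,u_j]$. A \emph{support} for a value $d$ of $x_j$ is a solution in the box with $x_j=d$.

\begin{defn}[\cite{chls}]
For a given constraint, $D$ is
\begin{itemize}
\item \emph{\rb{} consistent} if every bound has a support;
\item \emph{\zb{} consistent} if every bound has an integer support;
\item \emph{\db{} consistent} if every bound has a support in $\prod_jD(x_j)$;
\item \emph{domain consistent} if every value in every $D(x_i)$ has a support in $\prod_jD(x_j)$.
\end{itemize}
Two notions are \emph{equivalent} for the constraint if they hold for the same domains.
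\end{defn}

Each notion implies those listed before it. All are unchanged by negating a variable or translating it by an integer. Most of our counterexamples use the following observation: if the bounding box of finitely many real solutions has integer bounds, then it is the box of a \rb{} consistent domain.

\section{Conditions for Equivalence: Inequalities}\label{sec:sign}

Give each variable two complementary \emph{literals}, $x_j^+$ for its upper bound and $x_j^-$ for its lower bound. Write $\bar\ell$ for the complement of $\ell$.

\begin{defn}
Let $S$ be a set of literals with no complementary pair. A constraint is \emph{monotonic with signature $S$} if its solutions are preserved by decreasing any $x_j$ with $x_j^-\notin S$, and by increasing any $x_j$ with $x_j^+\notin S$.

The \emph{graph} of a conjunction of such constraints has the literals as vertices. It has an arc $\ell\to\bar m$ whenever $\ell$ and $m$ are distinct members of one signature. It is \emph{coherent} if no literal has a path to its complement.
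\end{defn}

The inequality $\sum a_jx_j\le b$ has signature $\{x_j^+\mid a_j>0\}\cup\{x_j^-\mid a_j<0\}$. So $Ax\le b$ has a graph $G(A)$ that depends only on the signs in $A$. In any such graph, $\ell$ reaches $m$ iff $\bar m$ reaches $\bar\ell$.

\begin{proposition}\label{prop:suff}
Let $c$ be a conjunction of monotonic constraints with a coherent graph. If $D$ is \rb{} consistent for each conjunct separately, then it is \db{} consistent for $c$. If the graph is also acyclic, then $D$ is domain consistent for $c$.
\end{proposition}

\begin{proof}
Let $R(\ell)$ be the set of literals reachable from $\ell$, including $\ell$. It has no complementary pair, since $m,\bar m\in R(\ell)$ would give a path from $\ell$ through $m$ to $\bar\ell$. Call a set of literals \emph{closed} if no arc leaves it. Suppose $T$ is closed and has no literal of $x_j$. Then $R(x_j^+)$ contains no $\bar m$ with $m\in T$, since $m$ would reach $x_j^-$. By repeatedly adding such sets, we can extend any closed set to a closed set that mentions every variable and has no new complementary pair.

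To support the bound $\ell$, extend $R(\ell)$ in this way. To support a value $d\in D(x_i)$ in the acyclic case, extend $R(x_i^+)\cup R(x_i^-)$. The only complementary pair in the latter set is $x_i^\pm$, since another would give a cycle through $x_i^+$.

In either case call the extension $T$. No signature contains two literals of $T$, for their complements would both be in $T$. Let $p_j=u_j$ if $x_j^+\in T$ and $p_j=l_j$ if $x_j^-\in T$, except that $p_i=d$ in the second case.

Consider a conjunct with signature $S$. Take one of its supports for the bound in $S\cap T$, or for any bound if $S\cap T=\emptyset$. Changing this support to $p$ moves every coordinate in a permitted direction. Hence $p$ satisfies every conjunct, and $p\in\prod_jD(x_j)$.
\end{proof}

\begin{example}
One monotonic constraint has a coherent acyclic graph. An equation $x_1=g(x_2)$ with $g$ monotone splits into two inequalities with a coherent graph. Since the proof uses monotonicity only inside the box, we recover the corresponding results of~\cite{chls}.
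\end{example}

For the converse we first isolate three sign patterns.

\begin{lemma}\label{lem:patterns}
If $G(A)$ is not coherent, then deleting rows and columns, and negating and renaming variables, leaves one of the following lists of signatures.
\begin{enumerate}
\item[\rm(I)] $\{y_t^+,y_{t+1}^-\}$ for $1\le t<p$, with $\{z^+,y_1^-\}$ and $\{z^+,y_p^+\}$, where $p\ge1$.
\item[\rm(II)] $\{y_t^+,y_{t+1}^-\}$ for $1\le t<p$, with $\{z^+,y_1^-,y_p^+\}$, where $p\ge2$.
\item[\rm(III)] $\{y_1^+,y_2^+,y_3^+\}$ and $\{y_1^-,y_2^-,y_3^-\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among all paths from a literal to its complement take a shortest one, $\ell_0\to\dots\to\ell_k=\bar\ell_0$. Then $k\ge2$, and $\ell_0,\dots,\ell_{k-1}$ belong to distinct variables. So we may assume $\ell_t=x_t^+$ for $0\le t<k$ and delete all other columns. For each $t<k$ choose a signature $S_t$ containing $\ell_t$ and $\bar\ell_{t+1}$.

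Suppose $S_t$ contains a third literal, on $x_s$. It is not $x_s^+$ with $s<t$, nor $x_s^-$ with $s>t+1$, since either gives a shortcut. Two cases remain.
\begin{itemize}
\item It is $x_s^+$ with $s>t+1$. The path $\ell_t\to\dots\to\ell_s\to\bar\ell_t$ has length $s-t+1\ge k$, so $(s,t)=(k-1,0)$.
\item It is $x_s^-$ with $s<t$. The path $\bar\ell_{t+1}\to\ell_s\to\dots\to\ell_{t+1}$ has length $t-s+2\ge k$. As $S_{k-1}$ already mentions $x_0$, the pair $(s,t)$ is $(1,k-1)$ or $(0,k-2)$. In the latter case the path $\ell_{k-2}\to\ell_{k-1}\to\ell_k\to\bar\ell_{k-2}$ forces $k=3$.
\end{itemize}
So there are just two ways for a signature to be larger. Either $S_0$ or $S_{k-1}$ equals $\{x_0^+,x_1^-,x_{k-1}^+\}$, or $k=3$ and $S_1=\{x_0^-,x_1^+,x_2^-\}$. If neither occurs we have (I). If only the first occurs we have (II), and if both occur we have (III). If only the second occurs, then $S_0$ and $S_1$ give (II) with $(y_1,y_2,z)=(x_0,x_1,-x_2)$.
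\end{proof}

\begin{theorem}\label{thm:sign}
For an integer matrix $A$ the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $G(A)$ is coherent.
\item[\rm(b)] For every rational $b$, the three notions of bounds consistency are equivalent for $Ax\le b$.
\item[\rm(c)] For every rational $b$, \rb{} and \zb{} consistency are equivalent for $Ax\le b$.
\item[\rm(d)] For every integer $b$, \zb{} and \db{} consistency are equivalent for $Ax\le b$.
\end{enumerate}
Moreover, the three notions are all equivalent to domain consistency for every integer $b$ (or for every rational $b$) iff $G(A)$ is coherent and acyclic.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:suff} shows that (a) implies (b), which implies (c) and (d). Suppose (a) fails. We refute (c) for each pattern of Lemma~\ref{lem:patterns}. This suffices, since deleted variables can be fixed to $0$ and deleted rows can be given right-hand sides so large that they hold throughout the box. Below, all coefficients named $\alpha$, $\beta$ or $\gamma$ are positive integers.

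In (I) and (II) take $y_t\in\{0,1\}$ and $-N\le z\le0$. Let $-\beta$ be the coefficient of $y_1$ in the row containing $z^+$ and $y_1^-$, and put $\varepsilon=1/(2\beta)$. Choose right-hand sides as follows:
\begin{align*}
&\alpha_ty_t-\beta_ty_{t+1}\le\alpha_t-\varepsilon &&(1\le t<p),\\
&\gamma z-\beta y_1\le-\beta/2,\qquad \gamma'z+\alpha y_p\le\alpha/2 &&\text{in (I)},\\
&\gamma z-\beta y_1+\alpha y_p\le-\beta+1/2 &&\text{in (II)}.
\end{align*}
For large $N$, both $y=(0,\dots,0)$ and $y=(1,\dots,1)$ are solutions with $z=-N$. The bound $z=0$ is supported by $y=(\frac12,\dots,\frac12)$ in (I), and by $y=(1-\varepsilon,0,\dots,0)$ in (II). An integer solution has $y_1\le\dots\le y_p$. But at $z=0$ the remaining rows require $y_1=1$ and $y_p=0$. So this bound has no integer support.

In (III) let the rows be $\sum\alpha_iy_i\le B$ and $\sum\beta_iy_i\ge\rho B$, where
\[
W=\alpha_1\alpha_2\alpha_3,\qquad B=W+\tfrac12,\qquad \rho=\min_i\beta_i/\alpha_i.
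\]
We may assume $\rho=\beta_3/\alpha_3$. Take $0\le y_i\le W/\alpha_i$. Every bound is supported by a point for which $(\alpha_iy_i)_i$ is a permutation of $(W,\frac12,0)$. An integer point with $y_3=W/\alpha_3$ that satisfies the first row has $y_1=y_2=0$, and so violates the second. Thus (c) fails.

In each case we used finitely many rational supports. Let $K$ be a common denominator for them and for $b$. The domain $D(x_j)=\{Kl_j,Ku_j\}$ is \zb{} consistent for $Ax\le Kb$. It is not \db{} consistent, since dividing supports in $D$ by $K$ would give integer supports in the original example. Thus (d) fails.

For the last statement it remains to treat a coherent graph with a simple cycle. Its literals belong to distinct variables, so write it as $x_1^+\to\dots\to x_k^+\to x_1^+$, with $k\ge2$ and indices modulo $k$. A signature containing $x_t^+$ and $x_{t+1}^-$ mentions no other $x_s$ on the cycle. Otherwise there is an arc $x_t^+\to x_s^-$ or $x_s^-\to x_{t+1}^+$, which together with the cycle contradicts coherence.

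We may therefore work with rows $\alpha_tx_t-\beta_tx_{t+1}\le b_t$. For large $N$ take $D(x_1)=\{0,1,2\}$, $D(x_t)=\{0,N\}$ for $t>1$, and
\[
b_1=0,\qquad b_k=\alpha_kN-2\beta_k,\qquad b_t=N\max(0,\alpha_t-\beta_t)\quad(1<t<k).
\]
The solutions $(0,\dots,0)$ and $(2,N,\dots,N)$ give \db{} consistency. Within $D$, the value $x_1=1$ forces $x_2=\dots=x_k=N$, which violates row $k$. So $D$ is not domain consistent.
\end{proof}

\section{Conditions for Equivalence: Equations}\label{sec:eq}

Rational right-hand sides are essential in Theorem~\ref{thm:sign}(c). For instance, $x_1+x_2+x_3=0$ has an incoherent graph, yet \rb{} and \zb{} consistency are equivalent for it. We now explain such cases.

Let $M$ be \emph{totally unimodular}, meaning that all its square submatrices have determinant $0$ or $\pm1$. Let $E$ index its columns, and let $a_j$, $j\in E$, be positive integer \emph{weights}. We consider a system
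\begin{equation}\label{eq:sys}
M\operatorname{diag}(a)\,x=b
\end{equation}
that has an integer solution. Translating by this solution, we may assume $b=0$. Put $y_j=a_jx_j$ and $L=\ker M$, so that the constraint reads $y\in L$. Kernels of totally unimodular matrices are called \emph{regular} spaces.

A point or box is \emph{admissible} if its value or bounds in each coordinate $j$ are multiples of $a_j$. A box $B$ is \emph{tight} if each of its bounds is attained on $L\cap B$. Call $(L,a)$ \emph{exact} if, in every tight admissible box $B$, each bound is attained by an admissible point of $L\cap B$. This says precisely that \rb{} and \zb{} consistency are equivalent for~\eqref{eq:sys}.

Write $\nz(g)$ for the set of nonzero coordinates of $g$, and say that $g$ \emph{meets} a set if $\nz(g)$ does. A nonzero vector $g$ of a subspace is \emph{elementary} if $\nz(g)$ is minimal. We call the elementary vectors of $L$ \emph{moves}, and those of $L^\perp$ \emph{relations}. For $F\subseteq E$ let $L^F=\{y\in L\mid y_j=0\text{ for all }j\in F\}$. Its moves are the moves of $L$ that avoid $F$. We use these standard facts~\cite{hk,oxley,rock,tutte}.
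\begin{enumerate}
\item[(F1)] Every vector $v$ of a subspace is a sum of elementary vectors that \emph{conform} to $v$: each of their nonzero entries has the sign of the corresponding entry of $v$.
\item[(F2)] If $L$ is regular, so are $L^\perp$, every $L^F$, and every coordinate projection of $L$. Its moves and relations are multiples of $\{0,\pm1\}$ vectors. We scale them to this form when convenient.
\item[(F3)] If $L$ is regular and all bounds of $B$ are multiples of $q$, then so are all entries of all vertices of $L\cap B$.
\item[(F4)] $E$ splits into \emph{components}, and $L$ is the direct sum of its projections onto them. Two distinct coordinates lie in one component iff some move is nonzero on both, iff some relation is. If there is just one component, $L$ is \emph{connected}.
\end{enumerate}

\begin{defn}
Coordinates $i,j$ are \emph{tied} if $y_i=y_j$ throughout $L$ or $y_i=-y_j$ throughout $L$. To \emph{reduce} $(L,a)$, delete the coordinates that vanish on $L$, and replace each class of tied coordinates by one member, weighted by the least common multiple of the weights in the class. A \emph{minor} of $(L,a)$ is the reduction of some $(L^F,a)$, possibly with $F=\emptyset$.
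\end{defn}

A minor of a minor is again a minor. By (F2), no two coordinates of a reduced system are proportional. In a tight box tied coordinates have the same bounds up to sign, so a system is exact iff its reduction is. A tight box for $L^F$ is tight for $L$ and contains the same solutions. Hence minors of exact systems are exact.

\begin{defn}
A reduced system is an \emph{obstruction} if, after negating and renaming coordinates, one of the following holds.
\begin{enumerate}
\item[(O1)] Some relation reads $y_j=\sum_{i\in I}y_i$, where $\gcd(a_i\mid i\in I)$ does not divide $a_j$.
\item[(O2)] $L$ is the \emph{triangle} $\{y\in\mathbb R^3\mid y_1+y_2+y_3=0\}$, and at least two weights exceed $\gcd(a_1,a_2,a_3)$.
\item[(O3)] $L$ is the \emph{tetrahedron} $\{(\pi_i-\pi_j)_{i<j}\mid\pi\in\mathbb R^4\}$, and one of the six weights does not divide the least common multiple of the other five.
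\end{enumerate}
\end{defn}

\begin{theorem}\label{thm:main}
Let $M$ be totally unimodular, let the $a_j$ be positive integers, and suppose that~\eqref{eq:sys} has an integer solution. Then \rb{} and \zb{} consistency are equivalent for~\eqref{eq:sys} iff no minor of $(\ker M,a)$ is an obstruction.
\end{theorem}

Necessity follows from our first lemma.

\begin{lemma}\label{lem:nec}
No obstruction is exact.
\end{lemma}

\begin{proof}
(O1) Let $q$ be the greatest common divisor in question. It divides $y_j$ at every admissible point of $L$. Choose $v_i\in L$ with $y_i=v_i\cdot y$ on $L$. These vectors are nonzero and pairwise non-proportional. For large $R$ choose multiples $u_i$ of $a_i$ with $R|v_i|\le u_i\le R|v_i|+2a_i$. Since $q\nmid a_j$, we can arrange $q\nmid u_j$.

The points $\pm u_iv_i/|v_i|^2$ have $i$th coordinate $\pm u_i$. For $k\ne i$, their $k$th coordinate has absolute value $R|v_k||\cos\theta|+O(1)<u_k$, where $\theta$ is the angle between $v_i$ and $v_k$. So the box $[-u,u]$ is tight and admissible, and $u_j$ has no admissible support.

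(O2) Scaling all weights does not affect exactness, so assume that their greatest common divisor is $1$ and $a_1,a_2\ge2$. Let $W=a_1a_2a_3$, and choose an admissible $l$ with $l_1+l_2+l_3=-W-1$. Adding the permutations of $(W,1,0)$ to $l$ shows that $\prod_i[l_i,l_i+W]$ is tight. An admissible support for $y_3=l_3+W$ would express $1$ as a sum of nonnegative multiples of $a_1$ and $a_2$.

(O3) Write $y_{ij}=\pi_i-\pi_j$. Let $y_{12}$ have weight $k$, and let $m$ be the least common multiple of the other weights, with $k\nmid m$. Take the bounding box of the three points given by
\[
\pi=(0,0,0,0),\qquad \pi=m(1,0,1,0),\qquad \pi=m(k,0,1,k-1).
\]
Its bounds are multiples of $m$, and those of $y_{12}$ are $0$ and $mk$. So it is tight and admissible. The upper bounds of $y_{31},y_{24}$ are $0$, and those of $y_{32},y_{14},y_{34}$ are $m$. Since
\[
y_{34}=y_{31}+y_{12}+y_{24}=y_{32}-y_{12}+y_{14},
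\]
every support for $y_{34}=m$ has $y_{12}=m$, which is not a multiple of $k$.
\end{proof}

For sufficiency we shall fix a coordinate of greatest weight at one of its bounds and use induction. We must show that this can be done without losing the bound to be supported, and that the box is still admissible after it has been tightened again.

Call $(L,a)$ \emph{clean} if it is reduced and no minor is an obstruction. View the $y_j$ as linear forms on $L$, and let $\spn X$ be the span of those with $j\in X$. The set $X$ is a \emph{flat} if $y_j\in\spn X$ implies $j\in X$. Put
\[
T_q=\{j\mid q\text{ divides }a_j\},\qquad
K_T=\{\mu\in\mathbb R^{E\setminus T}\mid \mu\cdot y\in\spn T\}.
\]
Thus $K_T$ is the orthogonal complement of $L^T$ in $\mathbb R^{E\setminus T}$. We call its elementary vectors the \emph{links} of $T$.

\begin{lemma}\label{lem:mod}
Let $(L,a)$ be clean, $q\ge1$ and $T=T_q$.
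\begin{enumerate}
\item[\rm(a)] $T$ is a flat, and $\spn X\cap\spn T=\spn{X\cap T}$ for every flat $X$.
\item[\rm(b)] For each link $\mu$ of $T$, the form $\mu\cdot y$ is zero or a multiple of some $y_t$ with $t\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The absence of (O1) shows that $T_q$ is a flat, in $L$ and in every minor. The case $q=1$ is trivial.

Let $q$ be a prime power and $\mu$ a link with $\mu\cdot y\ne0$. Pick $j\in\nz(\mu)$ and put $F=\nz(\mu)\setminus\{j\}$. Minimality of $\mu$ gives $\spn F\cap\spn T=0$. So on $L^F$ the form $y_j$ is a nonzero combination of coordinates in $T$. In the corresponding minor, the class of $j$ therefore has weight divisible by $q$. As $q$ is a prime power, this class contains some $t\in T$. For some scalar $\kappa$ we then have $\mu\cdot y-\kappa y_t\in\spn F\cap\spn T=0$. This proves (b) for prime powers.

Now let $\lambda\cdot y\in\spn T$ with $\nz(\lambda)\subseteq X$. By (F1), the part of $\lambda$ outside $T$ is a sum of links $\mu$ with $\nz(\mu)\subseteq X$. Each nonzero $\mu\cdot y$ is a multiple of some $y_t$ with $t\in T$, and $t\in X$ because $X$ is a flat. This proves (a) for prime powers.

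In general $T_q$ is the intersection of the sets $T_r$ over prime powers $r$ dividing $q$. Intersections of flats are flats, so applying (a) to these sets in turn proves (a) for $q$. Finally, given a link $\mu$, let $X$ be the least flat containing $\nz(\mu)$. By minimality, $\mu\cdot y$ spans $\spn X\cap\spn T$. So (a) gives (b).
\end{proof}

\begin{lemma}\label{lem:ext}
Let $(L,a)$ be clean, $B$ tight and $T=T_q$. If $z\in L$ respects the bounds of $B$ on $T$, then some point of $L\cap B$ agrees with $z$ on $T$.
\end{lemma}

\begin{proof}
Otherwise $z+L^T$ misses the box on the coordinates outside $T$. Separation gives $\mu\in K_T$ with $\mu\cdot z>\max_{y\in B}\mu\cdot y$. Both sides are additive over a conforming decomposition of $\mu$, so we may take $\mu$ to be a link. By tightness and convexity, for each $t\in T$ some $p\in L\cap B$ has $p_t=z_t$. Lemma~\ref{lem:mod}(b) then gives $p\in L\cap B$ with $\mu\cdot p=\mu\cdot z$, a contradiction.
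\end{proof}

For a move $g$, let $w(g)$ be the least common multiple of the weights on $\nz(g)$.

\begin{lemma}\label{lem:weights}
Let $(L,a)$ be clean.
\begin{enumerate}
\item[\rm(a)] If moves $g,h$ share a nonzero coordinate, then one of $w(g),w(h)$ divides the other.
\item[\rm(b)] Every move $g$ has a nonzero coordinate of weight $w(g)$.
\item[\rm(c)] If $L$ is connected, then its greatest weight is a multiple of all its weights.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise there are prime powers $r$ dividing only $w(g)$ and $s$ dividing only $w(h)$. Put $C=\nz(g)$ and project $L$ onto $E\setminus C$. By (F1), the projected space has an elementary vector whose nonzero set $H\subseteq\nz(h)\setminus C$ meets $T_s$.

The vectors of $L$ vanishing outside $C\cup H$ form a space of dimension two, in which $H$ is one tied class. The coordinates of $C$ are not all tied there. If they were, subtracting a multiple of $g$ would give a vector of $L$ with nonzero set $H\subsetneq\nz(h)$. So the minor has at least three coordinates.

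By (F2), every coordinate of this minor besides two chosen ones $y_1,y_2$ is $\pm(y_1+y_2)$ or $\pm(y_1-y_2)$. These cannot both occur, since their sum $2y_1$ would give a relation violating (F2). So the minor is a triangle. The weight of $H$ is divisible by $s$ and not by $r$. Another weight is divisible by $r$ and not by $s$. This is (O2).

(b) We show that $g$ meets $T_q$ whenever $q$ divides $w(g)$, by induction on the number of primes dividing $q$. This is clear for at most one prime. Otherwise write $q=q's$, where $s$ is a prime power coprime to $q'$, and put $T=T_{q'}$ and $T'=T_s$. Then $g$ meets $T$ and $T'$. Suppose it avoids $T\cap T'=T_q$.

By Lemma~\ref{lem:mod}(a), evaluation at $g$ vanishes on $\spn T\cap\spn{T'}$. Hence some $z\in L$ agrees with $g$ on $T$ and vanishes on $T'$. Thus $g=z+z'$ with $z\in L^{T'}$ and $z'\in L^T$.

Let $U$ be the union of the sets $\nz(h)$ over moves $h$ that meet $T$ and avoid $T'$. Define $U'$ symmetrically. For a move of the first kind, $w(h)$ is divisible by $q'$ and not by $s$. By induction, the reverse holds for the second kind. So (a) gives $U\cap U'=\emptyset$.

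Write $y|_U$ for $y$ with its entries outside $U$ set to zero. By (F4), $U$ is a union of components of $L^{T'}$. So for $y\in L^{T'}$, the vector $y|_U$ lies in $L^{T'}$ and agrees with $y$ on $T$. The symmetric statement holds for $U'$. It follows that $z''=g-z'|_{U'}$ lies in $L^{T'}$, and that $g|_U=z''|_U$ lies in $L$. This vector agrees with $g$ on $T$ and vanishes on $T'$, contradicting the minimality of $\nz(g)$.

(c) Let $a_t$ be the greatest weight and let $j\ne t$. Some move $g$ is nonzero on $t$ and $j$. By (b), $w(g)=a_t$, so $a_j$ divides $a_t$.
\end{proof}

The next lemma involves no weights. It lets us find tetrahedra.

\begin{lemma}\label{lem:tet}
Let $\nu$ be a relation and $g$ a move of a regular space $L$. Suppose $X=\nz(\nu)\cap\nz(g)$ has $k\ge4$ elements, and let $t\in X$. Then some $L^F$ on which $y_t$ does not vanish reduces to a tetrahedron, up to signs.
\end{lemma}

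\begin{proof}
Let $Z=E\setminus\nz(g)$. The space $\spn Z$ has codimension one and does not contain $y_t$. So we can extend the independent forms indexed by $\nz(\nu)\setminus\{t\}$ to a basis using coordinates in $Z$. Set the basis coordinates outside $X$ to zero. In the resulting space $g$ is still a move, and $X'=X\setminus\{t\}$ indexes a basis. After negating coordinates, $y_t=\sum_{i\in X'}y_i$.

By (F2), each $y_j$ is a $\{0,\pm1\}$ combination of this basis. Its coefficients cannot have opposite signs at $i,i'\in X'$. Indeed, the vector with $y_i=1$, $y_{i'}=-1$ and other basis entries zero vanishes on $k-2$ independent coordinates. It is therefore a move, and it would have $y_j=\pm2$. So, up to sign, $y_j=\sum_{i\in S_j}y_i$ for some $S_j\subseteq X'$.

For $j\in Z$ the size of $S_j$ is even, since $g$ is $\pm1$ on $X'$. Choose $k-2$ independent forms $y_j$ with $j\in Z$. Suppose their sets are pairwise nested or disjoint. By independence and parity, each set has at least two elements lying in none of its proper subsets in this family. Then $2(k-2)\le k-1$, which is false.

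Hence two of the sets $S,S'$ admit elements $1\in S\cap S'$, $2\in S\setminus S'$ and $3\in S'\setminus S$. Set the rest of $X'$ to zero. Among the remaining coordinates are
\[
y_1,\quad y_2,\quad y_3,\quad y_1+y_2,\quad y_1+y_3,\quad y_t=y_1+y_2+y_3.
\]
These form a tetrahedron, with $(y_2,y_1,y_3)=(\pi_1-\pi_2,\pi_2-\pi_3,\pi_3-\pi_4)$. The only other possible nonzero form is $y_2+y_3$. It does not occur, because it takes the value $2$ on the move $(y_1,y_2,y_3)=(-1,1,1)$.
\end{proof}

\begin{lemma}\label{lem:agree}
Let $(L,a)$ be clean and connected, with greatest weight $Q$. For every $f\in E$ there is a $t$ of weight $Q$ such that the products $g_fg_t$, over all moves $g$, are all nonnegative or all nonpositive.
\end{lemma}

\begin{proof}
Put $T=T_Q$. If $f\in T$, take $t=f$. Otherwise take a relation that is nonzero on $f$ and meets $T$. Applying (F1) to its part outside $T$ gives a link $\mu$ with $\mu_f\ne0$. Minimality of the relation gives $\mu\cdot y\ne0$. By Lemma~\ref{lem:mod}(b), $\mu\cdot y=\kappa y_t$ for some $t\in T$ and $\kappa\ne0$. Put $\nu=\mu-\kappa e_t\in L^\perp$, where $e_t$ is the unit vector. It suffices to show that no move $g$ has $(\nu_fg_f)(\nu_tg_t)>0$.

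Suppose $g$ does. Let $Z$ be the flat $E\setminus\nz(g)$, and put $L'=L^{Z\cap T}$. By Lemma~\ref{lem:mod}(a), $\spn{Z\cap T}$ has codimension one in $\spn T$. So on $L'$ each coordinate in $T$ vanishes or is tied to $y_t\ne0$.

The vector $g$ is a move of $L'$. Also $\nu$ is a relation of $L'$. To see this, let $\nu'\in(L')^\perp$ have $\nz(\nu')\subseteq\nz(\nu)$. Its part outside $T$ lies in $K_T$, and so is a multiple of $\mu$. Subtracting that multiple of $\nu$ leaves a multiple of $e_t$, which must be zero.

After scaling, the nonzero terms of $\nu\cdot g=0$ are $\pm1$. Two of them are equal, so there are at least four. Lemma~\ref{lem:tet} gives a tetrahedral minor of $L'$ in which $t$ survives, say in the class $\pi_1-\pi_2$. This class has weight $Q$, and the other five contain no member of $T$.

The moves given by $\pi=(0,0,1,0)$ and $\pi=(0,0,0,1)$ share a nonzero coordinate, and together they cover exactly those five classes. By Lemma~\ref{lem:weights}(a,b), the least common multiple of the five weights is the weight of a coordinate outside $T$. It is therefore less than $Q$, and the minor is (O3).
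\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:nec} gives necessity. For sufficiency we use induction on $\dim L$, the case of dimension zero being trivial. We may reduce the system, making it clean. Its components are minors, and a direct sum of exact systems is exact. So assume that it is connected. By Lemma~\ref{lem:weights}(c), all weights divide the greatest weight $Q$.

Let $B=[l,u]$ be tight and admissible, and put $P=L\cap B$. By symmetry it suffices to find an admissible support for an upper bound $u_f$. Choose $t$ by Lemma~\ref{lem:agree}. Negating $y_t$ if necessary, assume $g_fg_t\ge0$ for all moves $g$. Let $P'=\{y\in P\mid y_t=u_t\}$.

First, $u_f$ is attained on $P'$. Take $p,p'\in P$ with $p_f=u_f$ and $p'_t=u_t$. Decompose $p'-p$ by (F1), and add to $p$ just the summands that are nonzero at $t$. The result lies between $p$ and $p'$ in every coordinate and has $y_t=u_t$. So it lies in $P'$. Its $f$th coordinate has not decreased, and hence equals $u_f$.

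Second, the bounding box $B'$ of $P'$ is admissible. Fix $j$ and put $T=T_{a_j}$, which contains $j$ and $t$. By Lemma~\ref{lem:ext}, the projection of $P'$ onto $T$ consists of all points in the projection of $L$ that respect the bounds on $T$ and have $y_t=u_t$. All these bounds are multiples of $a_j$. By (F2) and (F3), so are the least and greatest values of $y_j$ on $P'$.

Finally, take a $\{0,\pm1\}$ move $g$ with $g_t=1$. Since $Q$ divides $u_t$, the point $u_tg$ is admissible. Thus $B'-u_tg$ is a tight admissible box for $L^{\{t\}}$, which is exact by induction. Take an admissible support for its upper bound on $y_f$ and add $u_tg$. This gives an admissible point of $P$ with $y_f=u_f$.
\end{proof}

For equations in at most two variables, equivalence always holds by Proposition~\ref{prop:suff}. For longer equations, the condition of Choi \emph{et al.}\ turns out to be necessary once a common factor is removed.

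\begin{corollary}\label{cor:one}
Let $n\ge3$, let $a_0,\dots,a_n$ be integers with $a_1,\dots,a_n\ne0$, and put $d=\gcd(a_1,\dots,a_n)$. Then \rb{} and \zb{} consistency are equivalent for $\sum_{i=1}^na_ix_i=a_0$ iff $d$ divides $a_0$ and at most one of $|a_1|,\dots,|a_n|$ exceeds $d$.
\end{corollary}

\begin{proof}
Assume $a_1,\dots,a_n>0$. If $d\nmid a_0$, there is no integer solution, so we need only exhibit a \rb{} consistent domain. Fix $x_i=0$ for $i>3$. Put $W=a_1a_2a_3$ and $l_2=l_3=0$, and choose an integer $l_1$ with $s=a_0-a_1l_1\in[W,2W]$. Take the bounding box of the points for which $(a_i(x_i-l_i))_{i\le3}$ is a permutation of $(W,s-W,0)$.

Otherwise divide by $d$. Every minor with more than one coordinate is an equation on at least three of the variables, with their original weights. If at most one weight exceeds $1$, none of these is an obstruction. If two weights exceed $1$ and another equals $1$, these three give (O2). If no weight equals $1$, take the least weight, a weight that it does not divide, and any third. These give (O2).
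\end{proof}

For systems, a single scaled column is not always harmless.

\begin{corollary}
In Theorem~\ref{thm:main}, suppose $a_t>1$ and all other weights are $1$. Then the two notions are equivalent iff there is no tetrahedral minor in which $t$ survives. In particular, they are equivalent when $M$ is the node-arc incidence matrix of a network with no $K_4$ minor.
\end{corollary}

\begin{proof}
In every minor at most one weight exceeds $1$. This excludes (O2). It also excludes (O1), since $|I|\ge2$ in a reduced system. A tetrahedral minor is (O3) exactly when $t$ survives in it. In the flow space of a network, a tetrahedral minor gives a $K_4$ minor of the network.
\end{proof}

Perhaps surprisingly, scaling more columns can restore equivalence.

\begin{example}
The system
\[
x_1-x_2=2z_{12},\qquad x_1-x_3=z_{13},\qquad x_2-x_3=z_{23}
\]
is (O3), so the two notions differ on it. Yet for all $n$ and $q$ they are equivalent for
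\[
x_i-x_j=q\,z_{ij}\qquad(1\le i<j\le n).
\]
Here the coordinates are the edges of the complete graph on $\{0,\dots,n\}$, with $x_i$ on edge $0i$, and the relations are its cycles. Setting coordinates to zero identifies vertices. So every minor is a complete graph in which all weights are $q$, except possibly that all edges at one vertex have weight $1$. A cycle that uses one of these edges uses two, which excludes (O1). The weight pattern also excludes (O2) and (O3).
\end{example}

\section{Hardness of Recognizing Equivalence}

One might hope for an efficient test covering all inequality systems with integer right-hand sides. One extra column already stands in the way.

\begin{theorem}\label{thm:hard}
Given an integer matrix $A$, it is coNP-hard to decide whether \rb{} and \zb{} consistency are equivalent for $Ax\le b$ for every integer $b$. This holds even if every row has the form $x_v-x_{v'}+\gamma z$, with one common variable $z$ and $|\gamma|\le2$.
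\end{theorem}

\begin{proof}
Given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$~\cite{fhw}. Label the existing arcs $0$, and add vertices $o,p,p'$ and labelled arcs
\[
o\xrightarrow{-1}s_1,\qquad t_1\xrightarrow{2}s_2,\qquad t_2\xrightarrow{1}p,\qquad o\xrightarrow{-2}p'.
\]
Each arc $e=(v,v')$ with label $\gamma_e$ gives a row $x_v-x_{v'}+\gamma_ez\le b_e$. Write $\gamma(\Pi)$ and $b(\Pi)$ for sums along a path $\Pi$. The disjoint paths exist iff some simple path from $o$ has $\gamma(\Pi)\ge2$. The only simple path with $\gamma(\Pi)\le-2$ is the arc $(o,p')$.

Suppose the disjoint paths do not exist. Let $b$ be integral and let $D$ be \rb{} consistent. By convexity, each $\zeta\in[l_z,u_z]$ has a support. The rows with $z=\zeta$ are then solvable difference constraints, so they have no negative cycle. Their greatest solution in the box is
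\[
x_v=\min_\Pi\bigl(u_{v'}+b(\Pi)-\gamma(\Pi)\zeta\bigr),
\]
where $\Pi$ ranges over the simple paths from $v$ to any vertex $v'$, including the trivial path. This solution is integral when $\zeta$ is. In particular, both bounds of $z$ have integer supports.

The values $\zeta\in[l_z,u_z]$ at which $u_v$ is attained form a nonempty interval, defined by the inequalities $\gamma(\Pi)\zeta\le u_{v'}-u_v+b(\Pi)$. For $v=o$ all $\gamma(\Pi)\le1$, so its right endpoint is an integer. For $v\ne o$ all $\gamma(\Pi)\ge-1$, so its left endpoint is an integer. Hence $u_v$ has an integer support. Lower bounds are treated in the same way, using paths that end at $v$. These have $\gamma(\Pi)\le0$ if $v=p'$, and $\gamma(\Pi)\ge-1$ otherwise. Thus $D$ is \zb{} consistent.

Conversely, suppose there is a simple path $o=v_0,\dots,v_k=p$ with label sum $2$. Let $\sigma_i$ be the sum of its first $i$ labels. Put $b_e=2$ on its first arc, and $b_e=0$ on its other arcs and on $(o,p')$. Make all other $b_e$ large. For $\zeta\in\{0,\frac12,1\}$ we obtain a solution by taking
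\[
z=\zeta,\qquad x_o=\min(2\zeta,2-2\zeta),\qquad x_{v_i}=(\sigma_i-2)\zeta\quad(i\ge1),
\]
with all other variables $0$. The bounding box of these three solutions has integer bounds. It has $u_o=1$ and fixes $x_p=x_{p'}=0$. In this box the rows imply $x_o\le2z$ and $x_o\le2-2z$. So $x_o=1$ forces $z=\frac12$, and the two notions differ.
\end{proof}

\section{Related Work}

Choi \emph{et al.}~\cite{chls} is the closest earlier work. Their treatment of monotonic constraints follows Zhang \& Yap~\cite{zy}. Their proof for equations places the variable with the non-unit coefficient at a bound, and our induction develops that idea. Schulte \& Stuckey~\cite{ss} give sufficient conditions under which bounds and domain propagation behave alike on conjunctions. We know of no earlier necessary and sufficient conditions for the classes treated here.

Even, Itai \& Shamir~\cite{eis} and Aspvall, Plass \& Tarjan~\cite{apt} introduced, for 2-SAT, the extension argument and the graph used in Proposition~\ref{prop:suff}. Solutions at corners of the box are familiar for max-closed constraints~\cite{jc}. Bordeaux \emph{et al.}~\cite{bknv} use them for monotone two-variable inequalities, in proving that the existence of a nonempty propagation fixpoint is NP-complete. That problem concerns one domain, whereas Theorem~\ref{thm:hard} concerns all domains. Shigenobu \& Kamiyama~\cite{sk} study a different property required for every right-hand side, connectedness of the solutions.

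Hoffman \& Kruskal~\cite{hk} characterize matrices that give integral polyhedra for all integer right-hand sides. Ho\c{s}ten, Maclagan \& Sturmfels~\cite{hms} characterize total dual integrality for systems in which every inequality is attained at an integer point. Our question is when attainment at real points implies attainment at integer points. This can hold even when there are fractional vertices.

Section~\ref{sec:eq} draws on matroid theory. Lemma~\ref{lem:mod}(a) says that $T_q$ is a modular flat, and part (b) is a form of Brylawski's short-circuit property~\cite{bry}. The sign condition of Lemma~\ref{lem:agree}, and its use in moving two coordinates together, come from the theory of substitutes and complements of Granot \& Veinott~\cite{gv}. Its connection with $K_4$ goes back to Duffin~\cite{duffin}. Lemma~\ref{lem:tet} is close to results of Oxley~\cite{oxley84} and Seymour~\cite{sey}, and is proved here for completeness.

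\section{Conclusion}

We have replaced sufficient conditions for the equivalence of bounds consistencies by exact ones in two settings. First, for linear inequalities with arbitrary rational right-hand sides, equivalence depends only on signs. When the sign condition holds, consistency of the individual rows already gives \db{} consistency of the whole system. Second, for column-scaled totally unimodular equations with an integer solution, every difference between \rb{} and \zb{} consistency is explained by one of three kinds of minor.

For inequalities with arbitrary integer right-hand sides, recognizing the equivalence of these two notions is coNP-hard. We have not addressed the cost of searching for an obstruction, nor classified systems of equations outside the class of Section~\ref{sec:eq}.

\end{document}
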